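# A Short Proof of Soundness and Completeness for Büchi Ranking Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chatterjee, Goharshady, Goharshady, Karrabi and Žikelić showed that a transition system in which every state has a successor has a run visiting a given set infinitely often if and only if it admits an existential Büchi ranking function. Their completeness proof first makes the run memory-less, by decomposing it into cycles. We show that this step can be omitted. A witness is read off the given run by a single formula, and checking it takes a few lines. We also give a direct proof of the universal counterpart, for systems with finite non-determinism. The sound and complete witnesses for refuting LTL formulas, and for verifying those that have a deterministic Büchi automaton, follow as in the original work.

## 1 Introduction

***Linear-time Temporal Logic.*** LTL [10] describes the infinite runs of a program and covers properties such as safety, termination and recurrence. Every LTL formula can be translated into a Büchi automaton [11]. After taking a product with this automaton, a question about the formula becomes a question about whether runs visit a set $\mathcal B$ of states infinitely often.

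***Witnesses.*** Chatterjee et al. [3] certify the answers by real-valued functions on states, in the tradition of Floyd [7]. Such a function must stay non-negative, and must drop by at least one at each step taken from outside $\mathcal B$. An *existential Büchi ranking function* (EBRF) does so along some successor of every state where it is non-negative. A *universal* one (UBRF) does so along all successors. The main theorem of [3] states that an EBRF exists exactly when some run visits $\mathcal B$ infinitely often. A companion theorem relates UBRFs to all runs.

***The Difficulty.*** Given a run that visits $\mathcal B$ infinitely often, the natural rank of a state is the time the run still needs to reach $\mathcal B$. However, a state can occur many times, with different waiting times. In [3], the ambiguity is removed by replacing the run with one generated by a memory-less scheduler. This needs a stack-based cycle decomposition, followed by a case analysis on how many cycles there are and whether they meet $\mathcal B$.

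***Our Contributions.*** We work with the transition systems of [3], in which each state has at least one, and only finitely many, successors.

- We give a short proof of the main theorem (Theorem 1). We keep the run $\pi$ as it is and take the least waiting time over all occurrences of a state:
$$f(s)=\min\{k\ge 0 : \pi(i)=s \text{ and } \pi(i+k)\in\mathcal B \text{ for some } i\}.$$
The required successor is the state that follows a minimizing occurrence. The completeness proof constructs no new path and uses no scheduler, cycle or fixed point. The sufficiency of memory-less schedulers, a lemma in [3], becomes a consequence.
- We prove the universal theorem (Theorem 2) and both LTL corollaries, so that the account is self-contained. Here the gain is small: our UBRF is that of [3], given by an explicit formula in place of a recursive definition.

As in the corresponding theorems of [3], witnesses are arbitrary functions. We do not revisit the separate algorithms of [3] for synthesizing polynomial witnesses.

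***Related Works on Büchi Witnesses.*** The definitions, the theorems and the soundness argument are due to [3]. Akshay, Neysari and Žikelić [1] adapt EBRFs to distributional specifications in MDPs. Chatterjee et al. [4] give similar certificates for reachability games.

The closest short argument that we know is the shortest-path one, used by Carelli and Grumberg [2, Rule 7] for a Horn-clause rule for fair paths. Transferred to EBRFs, it forms the set of all *fair* states, i.e. those that start a path visiting $\mathcal B$ infinitely often, and measures the distance to the fair states in $\mathcal B$. It selects successors in two ways: along a fair path inside $\mathcal B$, and along a shortest path outside $\mathcal B$. In the second case, two paths are joined to see that the successor is fair. Our proof dispenses with the set of fair states, the second selection rule and the joining of paths.

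***Related Works on Timers and Positionality.*** Both ingredients of our formula are known. Waiting times along a trace are the *timers* of Lotan, Elad, Padon and Shoham [8], who add them to the state as extra variables. Imitating an occurrence of least rank is a standard way to obtain positional strategies in games, as in Emerson and Jutla [6] and Ohlmann [9, Theorem 3.2]. Our observation is that the least timer value along one run is already an EBRF, so no positionality theorem is needed. We use no result of these works.

## 2 Programs, LTL and Büchi Automata

We write $\mathbb N_0=\{0,1,2,\dots\}$.

***Transition Systems.*** A *transition system* $\mathcal T=(\mathcal V,L,l_{init},\theta_{init},\mapsto)$ consists of $n$ real variables $\mathcal V$, a finite set $L$ of locations, an initial location $l_{init}$, a set $\theta_{init}\subseteq\mathbb R^n$ of initial valuations, and finitely many transitions $(l,l',G,U)$. Here $G$ is a predicate on $\mathbb R^n$ and $U\colon\mathbb R^n\to\mathbb R^n$ is a function.

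***States and Runs.*** The set of states is $\mathscr S=L\times\mathbb R^n$, and the initial states are those in $\{l_{init}\}\times\theta_{init}$. We write $(l,e)\mapsto(l',U(e))$, and call the latter state a *successor* of the former, when $(l,l',G,U)$ is a transition and $e\models G$. Thus each state has finitely many successors. Following [3], we assume that it has at least one. These are the only two properties of $\mathcal T$ used in Theorems 1 and 2.

A *path* is an infinite sequence $\pi(0)\mapsto\pi(1)\mapsto\cdots$ of states. A *run* is a path that starts in an initial state. A state is *reachable* if it occurs on a run.

***Büchi Specifications.*** Let $\mathcal B\subseteq\mathscr S$. A path $\pi$ is *$\mathcal B$-Büchi* if $\pi(i)\in\mathcal B$ for infinitely many $i$. There are two analysis problems:

1. *Existential (EB-PA).* Is some run of $\mathcal T$ $\mathcal B$-Büchi?
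2. *Universal (UB-PA).* Is every run of $\mathcal T$ $\mathcal B$-Büchi?

***LTL Specifications.*** Fix a finite set $\mathtt{AP}$ of predicates on states, and let $\lambda(s)$ be the set of those true at $s$. A run $\pi$ satisfies an LTL formula $\varphi$ over $\mathtt{AP}$ if its *trace* $\lambda(\pi(0))\lambda(\pi(1))\cdots$ does, in the usual sense. The refutation problem (LTL-RP) asks whether some run violates $\varphi$. The verification problem (LTL-VP) asks whether all runs satisfy it.

***Büchi Automata.*** A non-deterministic Büchi automaton (NBW) $N=(Q,2^{\mathtt{AP}},\delta,q_0,F)$ has a finite set $Q$ of states. It accepts a word $\alpha_0\alpha_1\cdots$ if some sequence $q_0,q_1,\dots$ with $q_{i+1}\in\delta(q_i,\alpha_i)$ visits $F$ infinitely often. By adding a rejecting sink, we assume that every $\delta(q,\alpha)$ is non-empty. The automaton is *deterministic* (a DBW) if all these sets are singletons. For every LTL formula, some NBW accepts exactly the words that satisfy it [11].

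The product $\mathcal T\times N$ has states $(s,q)$ and initial states $(s,q_0)$ with $s$ initial. Its steps are
$$(s,q)\mapsto(s',q')\quad\text{iff}\quad s\mapsto s'\ \text{ and }\ q'\in\delta(q,\lambda(s)).$$
We put $\mathcal B_N^{\mathcal T}=\mathscr S\times F$. The following reduction is standard [5,3] and is needed only for the LTL corollaries.

**Lemma 1 (From Traces to Büchi Runs, Proof in Appendix A).** *The product $\mathcal T\times N$ is a transition system. It has a $\mathcal B_N^{\mathcal T}$-Büchi run if and only if $N$ accepts the trace of some run of $\mathcal T$. If $N$ is deterministic, then all its runs are $\mathcal B_N^{\mathcal T}$-Büchi if and only if $N$ accepts the traces of all runs of $\mathcal T$.*

## 3 Sound and Complete Büchi Ranking Functions

Throughout this section, $\mathcal T$ is a transition system as in Section 2 and $\mathcal B\subseteq\mathscr S$ is arbitrary.

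### 3.1 Witnesses for the Existential Problem

A non-negative value of the witness promises that $\mathcal B$ can be reached within that many steps, and that the promise can then be renewed. A negative value promises nothing.

**Definition 1 (EBRF [3]).** A function $f\colon\mathscr S\to\mathbb R$ *Büchi-ranks* a step $s\mapsto s'$ if either $f(s)<0$, or both of the following hold:

- $f(s')\ge0$;
- if $s\notin\mathcal B$, then $f(s')\le f(s)-1$.

It is a *$\mathcal B$-EBRF* if it is non-negative at some initial state and Büchi-ranks at least one step out of every state.

The next lemma gives soundness for both kinds of witness.

**Lemma 2 (Ranked Paths).** *If $f(\pi(0))\ge0$ and $f$ Büchi-ranks every step of a path $\pi$, then $\pi$ is $\mathcal B$-Büchi.*

*Proof.* By induction, $f$ is non-negative along $\pi$. If $\pi$ avoided $\mathcal B$ from position $m$ on, we would have $0\le f(\pi(m+k))\le f(\pi(m))-k$ for all $k$, which is impossible. ∎

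**Theorem 1 (Soundness and Completeness of EBRFs).** *$\mathcal T$ has a $\mathcal B$-EBRF if and only if some run of $\mathcal T$ is $\mathcal B$-Büchi.*

*Proof (Soundness).* Start at an initial state where the EBRF is non-negative and keep taking Büchi-ranked steps. By Lemma 2, the resulting run is $\mathcal B$-Büchi. ∎

*Proof (Completeness).* Let $\pi$ be a $\mathcal B$-Büchi run. Put $f(s)=-1$ if $s$ does not occur on $\pi$, and otherwise
$$f(s)=\min\{k\in\mathbb N_0 : \pi(i)=s \text{ and } \pi(i+k)\in\mathcal B \text{ for some } i\in\mathbb N_0\}.\tag{1}$$
The set is non-empty because $\pi$ is $\mathcal B$-Büchi. So $f$ is non-negative on $\pi$, in particular at the initial state $\pi(0)$. A state off $\pi$ has a successor, and the step to it is Büchi-ranked vacuously.

For $s$ on $\pi$, let $k=f(s)$ be attained at position $i$, and take $s'=\pi(i+1)$. Then $s\mapsto s'$, and $f(s')\ge0$ since $s'$ is on $\pi$. If $s\notin\mathcal B$, then $k\ge1$ and $\pi\big((i+1)+(k-1)\big)\in\mathcal B$, so $f(s')\le k-1$ by (1). ∎

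***Example.*** Consider three states with steps $a\mapsto a$, $a\mapsto b$, $b\mapsto c$ and $c\mapsto a$, where $a$ is initial and $\mathcal B=\{c\}$. The run
$$abc\;aabc\;aaabc\;\cdots$$
is $\mathcal B$-Büchi but not memory-less, and its waiting times at $a$ are unbounded. Formula (1) gives $f(a)=2$, $f(b)=1$ and $f(c)=0$. The minimum for $a$ is attained at the last $a$ of each block, so the proof selects the step $a\mapsto b$.

Applying Theorem 1 to the product and using Lemma 1 gives the witnesses for LTL refutation.

**Corollary 1.** *Let $N$ be an NBW for $\neg\varphi$. Some run of $\mathcal T$ violates $\varphi$ if and only if $\mathcal T\times N$ has a $\mathcal B_N^{\mathcal T}$-EBRF.*

***Remark.*** The proof yields three further facts.

1. In the soundness proof, we may fix one ranked step per state in advance. Hence, if a $\mathcal B$-Büchi run exists, then there is one whose next state depends only on its current state. This is the lemma on memory-less schedulers in [3, Appendix F].
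2. The minimum in (1) may also range over a non-empty set of $\mathcal B$-Büchi runs, with the same proof. The resulting EBRF is non-negative exactly on the states that these runs visit. So one function certifies all initial states that start a $\mathcal B$-Büchi run (compare [1, Theorem 9]).
3. Finiteness of the sets of successors was not used, so Theorem 1 also holds under unbounded non-determinism.

### 3.2 Witnesses for the Universal Problem

When every successor must be ranked, the longest waiting time takes the place of the shortest.

**Definition 2 (UBRF [3]).** A function $f\colon\mathscr S\to\mathbb R$ is a *$\mathcal B$-UBRF* if it is non-negative at all initial states and Büchi-ranks all steps.

**Theorem 2 (Soundness and Completeness of UBRFs).** *Let $\mathcal T$ be as in Section 2, so that each state has finitely many successors. Then $\mathcal T$ has a $\mathcal B$-UBRF if and only if every run of $\mathcal T$ is $\mathcal B$-Büchi.*

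*Proof (Soundness).* Lemma 2 applies to every run. ∎

*Proof (Completeness).* For each state $s$, define $h(s)\in\mathbb N_0\cup\{\infty\}$ by
$$h(s)=\sup\{k\in\mathbb N_0:\text{some path from } s \text{ has its first } k \text{ states outside }\mathcal B\}.$$
Clearly $h=0$ on $\mathcal B$. Splitting off the first state of a path gives
$$h(s)=1+\max_{s\mapsto s'}h(s')\qquad\text{for } s\notin\mathcal B,\tag{2}$$
where the maximum is attained because $s$ has finitely many successors.

Thus a state with $h=\infty$ lies outside $\mathcal B$ and has a successor with $h=\infty$. Iterating, as in the proof of König's lemma, we obtain a path from that state which never visits $\mathcal B$. If the state were reachable, this path would be the tail of a run that is not $\mathcal B$-Büchi. Hence $h$ is finite on reachable states.

Put $f=h$ on reachable states and $f=-1$ elsewhere. Initial states and successors of reachable states are reachable. So $f$ is non-negative at all initial states, and by (2) it Büchi-ranks every step. ∎

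Again, Lemma 1 transfers the theorem to LTL.

**Corollary 2.** *Suppose that $\varphi$ has a DBW $D$. All runs of $\mathcal T$ satisfy $\varphi$ if and only if $\mathcal T\times D$ has a $\mathcal B_D^{\mathcal T}$-UBRF.*

***Remark.*** Unlike Theorem 1, Theorem 2 needs finite non-determinism, as an example in the style of [4, Example 2] shows. Let the only initial state $r$ have every $m\in\mathbb N_0$ as a successor, let $m+1\mapsto m$ and $0\mapsto0$, and let $\mathcal B=\{0\}$. All runs are $\mathcal B$-Büchi, but a UBRF would have to satisfy $f(r)\ge m+1$ for every $m$.

## 4 Conclusion

The completeness of EBRFs does not depend on any normal form for runs: every Büchi run gives a witness through its least waiting times. Under finite non-determinism, the greatest waiting times give the universal witness. It would be interesting to know for which richer acceptance conditions, such as Rabin conditions, a witness can be read off a single run as directly.

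## A Proof of Lemma 1

*Proof.* Take $L\times Q$ as the set of locations. For each transition $(l,l',G,U)$ of $\mathcal T$, each $q\in Q$, each letter $\alpha$ and each $q'\in\delta(q,\alpha)$, include a transition from $(l,q)$ to $(l',q')$ with update $U$ and guard $G(x)\wedge[\lambda(l,x)=\alpha]$. This guard also requires the propositions outside $\alpha$ to be false, as in [1, Definition 5], and we read the product of [3] in this way. These finitely many transitions generate exactly the steps of $\mathcal T\times N$. Every state has a successor, since this holds in $\mathcal T$ and each $\delta(q,\alpha)$ is non-empty.

By definition, a run of the product is a run $\pi$ of $\mathcal T$ paired with a sequence $q_0,q_1,\dots$ such that $q_{i+1}\in\delta(q_i,\lambda(\pi(i)))$ for all $i$. It is $\mathcal B_N^{\mathcal T}$-Büchi exactly when this sequence visits $F$ infinitely often. This gives the first equivalence. If $N$ is deterministic, each $\pi$ is paired with exactly one sequence, which gives the second. ∎
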